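# A Pigeonhole Proof of the Performance Bound for Percentile Criterion Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning, the *percentile criterion* scores a policy by the return it guarantees with high posterior probability. Lobo, Cousins, Zick and Petrik approximate this criterion with a Value-at-Risk (VaR) Bellman operator, and their main theorem bounds the loss by a gap between two one-step quantiles. We prove this theorem with one telescoping sum and one application of the pigeonhole principle, for an arbitrary posterior. The original proof tacitly takes the optimal policy to be deterministic. We show that this restriction is necessary, and our argument gives the sharp quantile level for randomized policies as well. We also give short proofs of their three asymptotic theorems and halve the constant in the first.

## 1 Introduction

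An agent that learns from a fixed batch of data remains uncertain about the transition probabilities. The percentile criterion [3] describes this uncertainty by a posterior distribution and asks for the policy whose return has the largest lower quantile. Since exact optimization is NP-hard, one solves a tractable surrogate and needs to know how much is lost.

Lobo et al. [6] obtain such a surrogate by taking a posterior quantile inside each Bellman update. Their performance theorem [6, Theorem 3.4] bounds its loss. The proof estimates the distance between a random fixed point and a deterministic one. It then builds a good event at a perturbed confidence level and removes the perturbation by semicontinuity.

**Our Contributions.** We address two questions: a) *Can the performance bound be read directly from the definition of VaR?* b) *For which policies does it hold?*

The first answer is yes (Section 3). The amount by which a return exceeds the surrogate value is proportional to an average of one-step residuals. If this average is large with probability $1-\delta$, then one of its $K$ terms is large with probability at least $(1-\delta)/K$. By definition, this is a lower bound on a VaR, and that bound is the theorem.

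The count $K$ answers the second question. Deterministic policies have $K=S$, which gives exactly the bound of [6]. Randomized policies need $K=SA$ (Example 2.1).

The complete proof of the main theorem is in Appendices B.1 and B.2. The remaining proofs treat the other three theorems of [6], on the asymptotic loss (Section 3.1) and the size of ambiguity sets (Section 4). No result of [6] is used.

### 1.1 Related Work

The closest work is [6], which contains the only earlier proof of the performance bound that we know. Before it, Behzadian et al. [1, Theorem 3.2] gave a bound of the same shape for robust MDPs, with the span of an ambiguity set in place of the quantile gap. Song, Wang and Zhou [8] study the quantile Bellman operator for a fixed deterministic policy and Dirichlet posteriors. They prove a posterior lower bound and asymptotic normality. The mean shift in their limit law is the same kind of term that gives the constant in our Theorem 3.3.

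Our telescoping identity is standard. It underlies potential-based reward shaping [7] and the performance difference lemma [5]. Our contribution is to combine it with a pigeonhole argument on the event that defines the percentile criterion.

The comparison of credible regions with a Gaussian ellipsoid is due to Gupta [4] and was adapted to MDPs in [6]. Our proof of Theorem 4.2 keeps the chi-squared argument used there. Intersections of quantile half-spaces are known in statistics as Tukey depth regions, and controlling them through directional quantiles is an established technique; see Brunel [2].

## 2 Preliminaries

We consider an MDP with $S$ states, $A$ actions, rewards $R(s,a,s')$, initial distribution $p_0$ and discount factor $\gamma\in[0,1)$. A transition model is a family $P=(p_{s,a})$ of vectors in the probability simplex $\Delta^S$, and we write $r_{s,a}=R(s,a,\cdot)$. A policy $\pi$ takes action $a$ in state $s$ with probability $\pi(s,a)$. It *uses* the pair $(s,a)$ if $\pi(s,a)>0$. Its return is
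$$
\rho(\pi,P)=\mathbb E^{\pi,P}\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})\Big],\qquad s_0\sim p_0 .
$$
The random model $\tilde P=(\tilde p_{s,a})$ follows the posterior, and $\Pr$ denotes posterior probability. We assume neither finite support nor independence.

**Percentile Criterion.** For a bounded random variable $X$ and $\beta\in(0,1)$, let
$$
\mathrm{VaR}_\beta[X]=\sup\{t\in\mathbb R:\Pr[X\ge t]\ge1-\beta\}. \tag{1}
$$
This is monotone in $X$, and $\mathrm{VaR}_\beta[\lambda X+t]=\lambda\,\mathrm{VaR}_\beta[X]+t$ for $\lambda\ge0$. The optimal percentile return over a class $\Pi$ of policies is
$$
\rho^*=\sup_{\pi\in\Pi}\mathrm{VaR}_\delta[\rho(\pi,\tilde P)].
$$

**VaR Bellman Operator.** The operator of [6] is
$$
(\mathcal Tv)_s=\max_a\mathrm{VaR}_\alpha[\tilde p_{s,a}^{\mathsf T}(r_{s,a}+\gamma v)].
$$
By the two properties above, $\mathcal T$ is a $\gamma$-contraction in the maximum norm. It therefore has a unique fixed point $\hat v$, and $\|\hat v\|_\infty\le\max|R|/(1-\gamma)$. Put $\hat\rho=p_0^{\mathsf T}\hat v$ and $\hat w_{s,a}=r_{s,a}+\gamma\hat v$. The fixed-point equation gives
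$$
\hat v_s\ge\mathrm{VaR}_\alpha[\tilde p_{s,a}^{\mathsf T}\hat w_{s,a}]\qquad\text{for all }s,a. \tag{2}
$$

The performance theorem [6, Theorem 3.4] states that, for $\delta\in(0,1/2)$ and $\alpha=\delta/S$,
$$
\rho^*-\hat\rho\le\frac1{1-\gamma}\max_{s,a}\Big(\mathrm{VaR}_{1-\frac{1-\delta}{S}}[\tilde p_{s,a}^{\mathsf T}\hat w_{s,a}]-\mathrm{VaR}_\alpha[\tilde p_{s,a}^{\mathsf T}\hat w_{s,a}]\Big). \tag{3}
$$

**Asymptotic Normality.** In the asymptotic results only, the posterior depends on the sample size $N$, and so do $\hat v,\hat w,\hat\rho$ and $\rho^*$. We then assume that there are transition models $\bar P=\bar P_N\to P^*$ such that
$$
Z^N:=\sqrt N(\tilde P-\bar P)\rightsquigarrow Z. \tag{4}
$$
Here $\rightsquigarrow$ denotes convergence in distribution, and $Z=(Z_{s,a})$ is a centered Gaussian. Let $\Sigma_{s,a}$ be the covariance of $Z_{s,a}$. The normality assumption of [6] is the case $\bar P=P^*$, where $\Sigma_{s,a}$ is written as an inverse Fisher information. Condition (4) also allows centering at the maximum likelihood estimate. We write $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal CDF.

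Although [6] defines randomized policies, its proof of (3) treats $\pi^*(s)$ as a single action. The following example shows that (3) must be read in this way.

**Example 2.1.** Let $S\ge2$ and $\alpha,\delta\in(0,1/2)$. Let $p_0$ be uniform, and let the reward be $1$ for a transition to state $1$ and $0$ otherwise. With probability $1-\delta$, one uniformly chosen state-action pair is marked; otherwise no pair is marked. A marked pair leads to state $1$, and every other pair leads to state $2$.

Each $\tilde p_{s,a}^{\mathsf T}r_{s,a}$ is a Bernoulli variable with mean $m=(1-\delta)/(SA)<1/2$. Hence
$$
\mathrm{VaR}_{1-\beta}[\tilde p_{s,a}^{\mathsf T}r_{s,a}]=0\qquad\text{for all }\beta\in(m,1).
$$
Taking $\beta=1-\alpha$ shows that $\hat v=0$. If $A\ge2$, taking $\beta=(1-\delta)/S$ shows that the right side of (3) is $0$.

However, whenever a pair is marked, the uniformly random policy has expected reward $1/(SA)$ in its first step. Its percentile return is therefore at least $1/(SA)>0=\hat\rho$. Thus (3) is false over the class of randomized policies.

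## 3 Analysis of the VaR Framework

Define the one-step residual and the discounted occupancy of a pair $(s,a)$ by
$$
g_{s,a}(P)=p_{s,a}^{\mathsf T}\hat w_{s,a}-\hat v_s,\qquad
d_{s,a}(\pi,P)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^{\pi,P}[s_t=s,\ a_t=a].
$$
The occupancies are nonnegative, sum to one, and vanish on pairs that $\pi$ does not use.

**Proposition 3.1 (Telescoping).** *For every policy $\pi$ and every model $P$,*
$$
(1-\gamma)\big(\rho(\pi,P)-\hat\rho\big)=\sum_{s,a}d_{s,a}(\pi,P)\,g_{s,a}(P). \tag{5}
$$

Proposition 3.1 holds model by model. We can therefore apply it to $\tilde P$ however the occupancies and the residuals are correlated.

### 3.1 Performance Guarantees

We now state the main theorem.

**Theorem 3.2 (Performance).** *Let $\alpha,\delta\in(0,1)$, and let $\pi$ use at most $K$ state-action pairs. For every posterior,*
$$
\mathrm{VaR}_\delta[\rho(\pi,\tilde P)]-\hat\rho\le\frac1{1-\gamma}\max_{s,a}\Big(\mathrm{VaR}_{1-\frac{1-\delta}{K}}[\tilde p_{s,a}^{\mathsf T}\hat w_{s,a}]-\mathrm{VaR}_\alpha[\tilde p_{s,a}^{\mathsf T}\hat w_{s,a}]\Big).
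$$
*In particular, (3) holds when $\Pi$ is the class of deterministic policies, and more generally whenever $\rho^*$ is attained by a deterministic policy. For randomized policies, it holds with $(1-\delta)/(SA)$ in place of $(1-\delta)/S$.*

The quantile level is sharp in both cases. Example 2.1 shows that $(1-\delta)/K$ cannot be replaced by a larger number when $K=SA$. Its case $A=1$ shows the same for deterministic policies and $K=S$.

Our proof dispenses with two parts of the argument in [6].

1. *The comparison of fixed points.* The original proof introduces the random value function of $\pi^*$. It reaches the maximum norm of the residual through Hölder's inequality, the triangle inequality and contraction. It then equates this norm with the largest signed residual, a step that needs repair because residuals can be negative. We use only that the average in (5) is at most its largest term.

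2. *The perturbation and the limit.* The original proof looks for an event on which all residuals are small. To bound (1) from above, that event must have probability strictly greater than $\delta$. This leads to an $\varepsilon$-perturbed level and to the semicontinuity of VaR. We start from the event that the return is large. Every inequality is then non-strict and already has the form required by (1), so atoms need no special treatment.

The same identity gives the asymptotic loss.

**Theorem 3.3 (Asymptotic Performance).** *Assume (4), let $\alpha,\delta\in(0,1/2)$, and put*
$$
\sigma_{\max}^2=\limsup_{N\to\infty}\max_{s,a}\hat w_{s,a}^{\mathsf T}\Sigma_{s,a}\hat w_{s,a}.
$$
*For any class $\Pi$ of policies, deterministic or randomized,*
$$
\limsup_{N\to\infty}\sqrt N(\rho^*-\hat\rho)\le\frac{z_\alpha\,\sigma_{\max}}{1-\gamma}\le\frac{\sqrt{2\ln(1/\alpha)}\,\sigma_{\max}}{1-\gamma}.
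$$

For $\alpha=\delta/S$, both bounds are half of those in [6, Theorem 3.5]. The limit in the definition of $\sigma_{\max}$ accounts for the dependence of $\hat w$ on $N$, which [6] leaves implicit.

## 4 Comparison with Credible Regions

We now turn to the size of ambiguity sets. Assume (4), $S\ge2$ and $\alpha\in(0,1/2)$. Fix a pair $(s,a)$ and omit it from the notation, so that $Z^N=\sqrt N(\tilde p-\bar p)$. Both $Z^N$ and $Z$ lie in $H=\{x\in\mathbb R^S:\mathbf 1^{\mathsf T}x=0\}$.

Let $x'$ denote the first $S-1$ coordinates of $x$. As in [6], assume that $Z'$ has invertible covariance $I^{-1}$, where $I$ is the Fisher information. Equip $H$ with the inner product $\langle x,y\rangle=x'^{\mathsf T}Iy'$ and its norm $\|\cdot\|$. Then $\langle u,Z\rangle$ has variance $\|u\|^2$. Thus $Z$ is a standard Gaussian on $H$, and $\|Z\|^2$ is chi-squared with $S-1$ degrees of freedom. Write $\chi^2_{S-1,1-\alpha}$ for its $(1-\alpha)$-quantile, and let $B(r)=\{x\in H:\|x\|\le r\}$.

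The VaR ambiguity set of [6], intersected over all value functions, is
$$
\mathcal P^{\mathrm{VaR}}=\{p\in\Delta^S: p^{\mathsf T}v\ge\mathrm{VaR}_\alpha[\tilde p^{\mathsf T}v]\ \text{ for all }v\in\mathbb R^S\}.
$$
We rescale it to $V_N=\sqrt N(\mathcal P^{\mathrm{VaR}}-\bar p)$.

**Theorem 4.1 (Limit of VaR Ambiguity Sets).** *There are numbers $\varepsilon_N\to0$ such that*
$$
B(z_\alpha-\varepsilon_N)\subseteq V_N\subseteq B(z_\alpha+\varepsilon_N).
$$
*In particular, $V_N\to B(z_\alpha)$ in Hausdorff distance.*

This is [6, Theorem 4.2] with the mode of convergence specified. The formula printed there also intersects the limit with the unscaled set $\Delta^S-p^*$. Theorem 4.1 shows that this intersection should be omitted.

**Theorem 4.2 (Size of Credible Regions).** *For each $N$, let $\mathcal P^{\mathrm{BCR}}$ be any measurable set with $\Pr[\tilde p\in\mathcal P^{\mathrm{BCR}}]\ge1-\alpha$, and put $C_N=\sqrt N(\mathcal P^{\mathrm{BCR}}-\bar p)$. Suppose that*
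$$
0\le\xi<\sqrt{\chi^2_{S-1,1-\alpha}}\,\big/\,z_\alpha .
$$
*Then $C_N\not\subseteq\xi V_N$ for all large $N$. If $C_N$ converges to a closed set $C$ in the Hausdorff or Kuratowski sense, then $C\not\subseteq\xi B(z_\alpha)$.*

The last assertion is [6, Theorem 4.3]. The first assertion does not require the credible regions to converge.

## 5 Conclusion and Future Work

A limitation of Theorem 3.2 is that its quantile level depends on the number of pairs a policy uses. Example 2.1 shows that this is unavoidable for general posteriors. The example uses dependent transition vectors, and we have not determined the best level for independent Dirichlet posteriors.

In summary, the performance bound for the VaR Bellman operator follows from a telescoping sum and the pigeonhole principle. The argument explains the level $(1-\delta)/S$ and gives its correct replacement for randomized policies. The same sum halves the asymptotic constant.

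## A Additional Results

The following standard fact is needed only for the asymptotic theorems.

**Lemma A.1 (Convergence of Quantiles).** *If $X_N\rightsquigarrow\mathcal N(\mu,\sigma^2)$ with $\sigma\ge0$, then $\mathrm{VaR}_\beta[X_N]\to q:=\mu+\sigma\Phi^{-1}(\beta)$ for every $\beta\in(0,1)$.*

*Proof.* The limit law has no atom at any $t\ne q$. Hence $\Pr[X_N\ge t]$ converges to a number greater than $1-\beta$ if $t<q$, and to a number less than $1-\beta$ if $t>q$. The claim follows from (1). ∎

## B Proofs

### B.1 Proof of Proposition 3.1

Along every trajectory,
$$
\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})-\hat v_{s_0}
=\sum_{t\ge0}\gamma^t\big(R(s_t,a_t,s_{t+1})+\gamma\hat v_{s_{t+1}}-\hat v_{s_t}\big).
$$
The bracket is bounded, and its conditional expectation given $(s_t,a_t)$ is $g_{s_t,a_t}(P)$. Take expectations and multiply by $1-\gamma$. ∎

### B.2 Proof of Theorem 3.2

Take any $y$ with $\Pr[\rho(\pi,\tilde P)\ge y]\ge1-\delta$, and put $c=(1-\gamma)(y-\hat\rho)$.

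Whenever $\rho(\pi,\tilde P)\ge y$, the average in (5) is at least $c$, so some pair used by $\pi$ has $g_{s,a}(\tilde P)\ge c$. Thus at most $K$ events of the form $\{g_{s,a}(\tilde P)\ge c\}$ cover an event of probability at least $1-\delta$. By the pigeonhole principle, some fixed pair $(s,a)$ satisfies
$$
\Pr\big[\tilde p_{s,a}^{\mathsf T}\hat w_{s,a}\ge\hat v_s+c\big]\ge\frac{1-\delta}{K}.
$$
For this pair,
$$
\mathrm{VaR}_{1-\frac{1-\delta}{K}}[\tilde p_{s,a}^{\mathsf T}\hat w_{s,a}]
\overset{(a)}{\ge}\hat v_s+c
\overset{(b)}{\ge}\mathrm{VaR}_\alpha[\tilde p_{s,a}^{\mathsf T}\hat w_{s,a}]+c,
$$
where (a) is the definition (1) and (b) is (2). So $(1-\gamma)(y-\hat\rho)$ is at most the maximum in the theorem. The supremum of the admissible $y$ is $\mathrm{VaR}_\delta[\rho(\pi,\tilde P)]$, which proves the bound.

A deterministic policy uses $S$ pairs and every policy uses at most $SA$, which gives the remaining assertions. ∎

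### B.3 Proof of Theorem 3.3

Choose $\pi_N\in\Pi$ with $\mathrm{VaR}_\delta[\rho(\pi_N,\tilde P)]\ge\rho^*-1/N$. Pass to a subsequence along which $\sqrt N(\rho^*-\hat\rho)$ tends to its upper limit. By compactness, we may also assume that $\pi_N$ converges to a policy $\pi$ and that $\hat w_{s,a}\to w_{s,a}$ for all $s,a$.

Put $X^N_{s,a}=\hat w_{s,a}^{\mathsf T}Z^N_{s,a}$. These variables converge jointly in distribution to the centered, jointly Gaussian variables $X_{s,a}=w_{s,a}^{\mathsf T}Z_{s,a}$, whose standard deviations satisfy $\sigma_{s,a}\le\sigma_{\max}$.

Each $d_{s,a}$ is continuous in $(\pi,P)$, being a uniformly convergent series of polynomials. Since (4) gives $\tilde P\to P^*$ in probability, we have $d_{s,a}(\pi_N,\tilde P)\to d_{s,a}(\pi,P^*)$ in probability. Therefore
$$
\begin{aligned}
(1-\gamma)\sqrt N\big(\rho(\pi_N,\tilde P)-\hat\rho\big)
&\overset{(a)}{\le}\sum_{s,a}d_{s,a}(\pi_N,\tilde P)\big(X^N_{s,a}-\mathrm{VaR}_\alpha[X^N_{s,a}]\big)\\
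&\overset{(b)}{\rightsquigarrow}\sum_{s,a}d_{s,a}(\pi,P^*)\big(X_{s,a}+z_\alpha\sigma_{s,a}\big).
\end{aligned}
$$
Step (a) combines (5) and (2); the centering $\bar p_{s,a}^{\mathsf T}\hat w_{s,a}$ cancels inside each bracket. Step (b) uses Lemma A.1 and Slutsky's theorem.

The limit is Gaussian with mean at most $z_\alpha\sigma_{\max}$. Since $\delta<1/2$, its $\mathrm{VaR}_\delta$ is at most its mean. Applying $\mathrm{VaR}_\delta$ to both sides of (a) and using Lemma A.1 again proves the first inequality. The second follows from the Gaussian tail bound $\alpha=1-\Phi(z_\alpha)\le e^{-z_\alpha^2/2}$. ∎

### B.4 Proof of Theorem 4.1

In the definition of $\mathcal P^{\mathrm{VaR}}$, the constraint for the $i$-th coordinate vector already forces $p_i\ge0$. We may therefore replace $p\in\Delta^S$ by $p\in\bar p+H$. The maps $x\mapsto x^{\mathsf T}v$ on $H$ are exactly the maps $\langle u,\cdot\rangle$ with $u\in H$. After centering and scaling, we get
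$$
V_N=\{x\in H:\langle u,x\rangle\ge q_N(u)\text{ for all unit }u\in H\},\qquad q_N(u)=\mathrm{VaR}_\alpha[\langle u,Z^N\rangle].
$$

If unit vectors $u_N$ converge along a subsequence, then $\langle u_N,Z^N\rangle\rightsquigarrow\mathcal N(0,1)$ along it, and Lemma A.1 gives $q_N(u_N)\to-z_\alpha$. Since the unit sphere is compact, it follows that
$$
\varepsilon_N:=\sup_{\|u\|=1}|q_N(u)+z_\alpha|\to0 .
$$

If $\|x\|\le z_\alpha-\varepsilon_N$, then Cauchy–Schwarz gives $\langle u,x\rangle\ge-z_\alpha+\varepsilon_N\ge q_N(u)$ for every unit $u$, so $x\in V_N$. If $x\in V_N$ is nonzero, then the choice $u=-x/\|x\|$ gives $\|x\|\le-q_N(u)\le z_\alpha+\varepsilon_N$. ∎

### B.5 Proof of Theorem 4.2

Choose $r$ with $\xi z_\alpha<r<\sqrt{\chi^2_{S-1,1-\alpha}}$. Then $\Pr[\|Z\|>r]>\alpha$. So for some finite $M$, the shell $U=\{x\in H:r\le\|x\|\le M\}$ satisfies $\Pr[Z\in U]>\alpha$.

Since $\|Z^N\|\rightsquigarrow\|Z\|$ and $\|Z\|$ has no atoms, $\Pr[Z^N\in U]>\alpha$ for all large $N$. We also have $\Pr[Z^N\in C_N]\ge1-\alpha$, so there is a point $x_N\in C_N\cap U$.

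For large $N$, we have $\|x_N\|\ge r>\xi(z_\alpha+\varepsilon_N)$, and Theorem 4.1 gives $x_N\notin\xi V_N$. Finally, $U$ is compact, so the points $x_N$ have a cluster point $x\in U$. If $C_N\to C$, then $x\in C$, while $\|x\|\ge r>\xi z_\alpha$. ∎
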